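# A SHORT CONVERGENCE PROOF FOR INEXACT NEWTON DOGLEG METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pawlowski, Simonis, Walker, and Shadid proved a global convergence theorem for their inexact Newton dogleg method for a continuously differentiable system $F(x)=0$. The theorem applies to infinite runs whose approximate steepest-descent directions satisfy a uniform angle condition. It states that every limit point is stationary for $\|F\|$. If the Jacobian is nonsingular at a limit point, then the iterates converge to that point, it solves the system, and eventually initial trial steps are accepted and inexact Newton steps are admissible. We give a short, self-contained proof under the same hypotheses. The proof compares every admissible step with one short descent step, and the resulting inequality yields all of the conclusions. It needs no formula or quantitative bound for the Cauchy point and no auxiliary convergence theorem.

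**Key words.** dogleg methods, trust-region methods, inexact Newton methods, Cauchy decrease, global convergence

**AMS subject classification.** 65H10

## 1. Introduction.

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable, and consider the system

$$F(x)=0. \tag{1.1}$$

At an approximate solution $x_k$, an *inexact Newton method* [4] finds a step $s_k^{\rm IN}$ for which

$$\|F(x_k)+F'(x_k)s_k^{\rm IN}\|\le\eta_k\|F(x_k)\|, \tag{1.2}$$

where $\eta_k\in[0,1)$ is the *forcing term*. Far from a solution, such a step need not reduce $\|F\|$. Powell's *dogleg method* [7] addresses this difficulty for exact Newton steps. It selects steps within a trust region from a curve with two legs. The first leg runs from $0$ to the *Cauchy point*, which minimizes the linear model norm $\|F(x_k)+F'(x_k)s\|$ in the steepest-descent direction. The second continues to the Newton step.

Pawlowski, Simonis, Walker, and Shadid [6] formulated a dogleg method in which both the Newton step and the steepest-descent direction may be approximate. As they observed, neither the model norm nor the step length need then be monotone along the curve. Their main result [6, Thm. 2.1] shows that an angle condition on the approximate directions still suffices to make every limit point stationary, and to force convergence to any limit point with a nonsingular Jacobian.

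The proof in [6] is the simplest earlier one known to us. It derives bounds on the length and model residual of the Cauchy point from explicit formulas, and then estimates the model reduction on each leg. This is done near a hypothetical nonstationary limit point and again, with different bounds, near a nonsingular one. Each time, a series is shown to diverge and a theorem of Eisenstat and Walker [5, Cor. 3.6] is invoked. Zhao, Yao, Bai, and Jin [9, Thm. 3.10] take essentially the same route to stationarity for an underdetermined Riemannian variant. Bellavia and Pieraccini [2] analyze a different inexact dogleg method, designed for bound-constrained systems.

Our aim is to prove the whole theorem directly. The key observation is that a sufficiently short step in the approximate steepest-descent direction is no longer than any admissible step, and reduces the model norm no more than either the Cauchy point or $s_k^{\rm IN}$ does. By convexity, every admissible step is at least as good as this short step. Hence only the short step has to be estimated, which is done by expanding a square.

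The ingredients have precedents. Convexity along the legs, comparison with a shorter step on the first leg, and the lower bound on $\|s_k^{\rm IN}\|$ all appear in [6, (2.9)–(2.11)]. Our main inequality is a *Cauchy decrease* estimate of the kind introduced by Powell [8]; see also [3, Ch. 6]. Deducing convergence from a bound on the step length by the predicted reduction is an idea of Eisenstat and Walker [5, section 3], and a related trapping argument is used in [1]. Our contribution is the choice of a single comparison step that serves for both legs and for all parts of the theorem.

Section 2 recalls the method, proves the theorem, and records a quantitative consequence of the proof. Section 3 summarizes the simplification.

## 2. The method and its convergence.

Fix an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb{R}^n$. We write $\|\cdot\|$ for the associated vector and operator norms and $A^*$ for the adjoint of $A$, so that $\|A^*\|=\|A\|$. The steepest-descent direction of $\frac12\|F\|^2$ is

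$$d(x)\equiv-F'(x)^*F(x).$$

If $\langle u,v\rangle=u^TDv$, this is the vector $-D^{-1}F'(x)^TDF(x)$ used in [6]. Expanding a square gives

$$\|F(x)\|^2-\|F(x)+F'(x)s\|^2=2\langle d(x),s\rangle-\|F'(x)s\|^2. \tag{2.1}$$

A point $x$ is *stationary* for $\|F\|$ if no $s$ makes the left side of (2.1) positive. Equivalently, $d(x)=0$.

At an iterate $x_k$, write $F_k=F(x_k)$, $J_k=F'(x_k)$, and $d_k=d(x_k)$. The actual and predicted reductions for a step $s$ are

$$\mathit{ared}_k(s)\equiv\|F_k\|-\|F(x_k+s)\|,\qquad \mathit{pred}_k(s)\equiv\|F_k\|-\|F_k+J_ks\|.$$

Note that $\mathit{pred}_k$ is concave.

Given an approximation $\hat d_k$ of $d_k$, the approximate Cauchy point $\hat s_k^{\rm CP}$ is the maximizer of $\mathit{pred}_k$ on the line spanned by $\hat d_k$. The dogleg curve $\hat\Gamma_k^{\rm DL}$ is the union of the segments $[0,\hat s_k^{\rm CP}]$ and $[\hat s_k^{\rm CP},s_k^{\rm IN}]$. For a fixed $\delta_{\min}>0$, set

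$$S_k\equiv\left\{s\in\hat\Gamma_k^{\rm DL}:\ \|s\|\ge\min\{\delta_{\min},\|s_k^{\rm IN}\|\}\right\}.$$

A step $s$ is *admissible* if $s\in S_k$ and $\|s\|\le\delta$, where $\delta$ is the current trust-region radius. Thus $S_k$ contains $s_k^{\rm IN}$ and every admissible step, whatever the radius. In this notation, the method reads as follows.

**Algorithm INDL** [6]. The data are $x_0$, $\eta_{\max}\in[0,1)$, $t,\theta_{\max}\in(0,1)$, and $\delta\ge\delta_{\min}>0$. Iteration $k=0,1,\ldots$ has four stages.

1. Select $\eta_k\in[0,\eta_{\max}]$, a step $s_k^{\rm IN}$ satisfying (1.2), and a direction $\hat d_k$.
2. Take any admissible step as the initial $s_k$.
3. While $\mathit{ared}_k(s_k)<t\cdot\mathit{pred}_k(s_k)$: halt if $\delta=\delta_{\min}$; otherwise replace $\delta$ by $\max\{\theta\delta,\delta_{\min}\}$ for some $\theta\in(0,\theta_{\max}]$ and take a new admissible $s_k$.
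4. Put $x_{k+1}=x_k+s_k$, and reset $\delta$ to any value in $[\delta_{\min},\infty)$.

**THEOREM 2.1** ([6, Thm. 2.1]). *Let $F$ be continuously differentiable, and let $\{x_k\}$ be an infinite sequence generated by Algorithm* INDL. *Suppose there is an $\epsilon>0$ such that, for all $k$, the vectors $\hat d_k$ and $d_k$ are nonzero and*

$$\langle\hat d_k,d_k\rangle\ge\epsilon\,\|\hat d_k\|\,\|d_k\|. \tag{2.2}$$

*Then every limit point $x_*$ of $\{x_k\}$ is stationary for $\|F\|$. If $F'(x_*)$ is nonsingular, then $F(x_*)=0$ and $x_k\to x_*$. In that case, for all large $k$, the initial $s_k$ is accepted unchanged and $s_k^{\rm IN}$ is admissible.*

*Remark.* The hypotheses are those of [6], where the nonvanishing assumptions are stated in Remark 1. As there, the theorem concerns runs that do not halt. Neither Lipschitz continuity of $F'$ nor boundedness of the iterates or radii is assumed.

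*Proof.* We use the following comparison, which is proved independently as Lemma 2.2 below: $\mathit{pred}_k(s)\ge\mathit{pred}_k(z)$ for all $s\in S_k$ whenever $z$ is a nonnegative multiple of $\hat d_k$ with

$$\|z\|\le\delta_{\min}\qquad\text{and}\qquad\|J_k\|\,\|z\|\le(1-\eta_{\max})\|F_k\|. \tag{2.3}$$

The choice $z=0$ shows that $\mathit{pred}_k\ge0$ on $S_k$. The accepted steps therefore satisfy

$$0\le t\cdot\mathit{pred}_k(s_k)\le\|F_k\|-\|F_{k+1}\|. \tag{2.4}$$

Hence $\|F_k\|$ is nonincreasing and convergent, and $\mathit{pred}_k(s_k)\to0$.

Let $B$ be a closed ball of radius $r>0$ centered at $x_*$. If $F'(x_*)$ is nonsingular, take $r$ so small that $F'(x)^{-1}$ exists on $B$ and has norm at most some constant $K$. Since $d$ and $F'$ are bounded on $B$, there is a $\tau>0$ such that

$$\tau\|d(x)\|\le\delta_{\min}\qquad\text{and}\qquad\tau\|F'(x)\|^2\le\min\{\epsilon,1-\eta_{\max}\} \tag{2.5}$$

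for all $x\in B$.

Suppose that $x_k\in B$, and let $z$ be the step of length $\tau\|d_k\|$ in the direction $\hat d_k$. Because $\|d_k\|\le\|J_k\|\,\|F_k\|$, this $z$ satisfies (2.3). Apply in turn the comparison, the inequality $2a(a-b)\ge a^2-b^2$ together with (2.1), and then (2.2) and (2.5). For every $s\in S_k$, we obtain

$$\begin{aligned}
2\|F_k\|\,\mathit{pred}_k(s)&\ge2\|F_k\|\,\mathit{pred}_k(z)\ge2\langle d_k,z\rangle-\|J_kz\|^2\\
&\ge\left(2\epsilon-\tau\|J_k\|^2\right)\tau\|d_k\|^2\ge\epsilon\tau\|d_k\|^2.
\end{aligned} \tag{2.6}$$

*Stationarity.* Put $s=s_k$ in (2.6) and pass to a subsequence converging to $x_*$. The left side tends to zero, so $d(x_*)=0$.

*Convergence.* From now on, let $F'(x_*)$ be nonsingular. Then $d(x_*)=0$ gives $F(x_*)=0$, and so $\|F_k\|\to0$ by monotonicity. For $x_k\in B$ and $s\in S_k$, we have $\|J_ks\|\le2\|F_k\|$ because $\mathit{pred}_k(s)\ge0$. We also have $\|F_k\|=\|(J_k^*)^{-1}d_k\|\le K\|d_k\|$. These bounds and (2.6) give

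$$\|s\|\le2K\|F_k\|\le C\,\mathit{pred}_k(s),\qquad C\equiv\frac{4K^3}{\epsilon\tau}. \tag{2.7}$$

Set $V_k\equiv\|x_k-x_*\|+(C/t)\|F_k\|$. If $V_k\le r$, then $x_k\in B$, and (2.4) and (2.7) yield

$$V_{k+1}-V_k\le\|s_k\|-C\,\mathit{pred}_k(s_k)\le0.$$

A subsequence of $\{V_k\}$ tends to zero, so $V_m\le r$ for some $m$. By induction, $V_k$ is nonincreasing for $k\ge m$. Thus $V_k\to0$, and $x_k\to x_*$.

*Acceptance and admissibility.* By (2.7), the steps in $S_k$ tend to zero uniformly as $k\to\infty$. Since $x_k\to x_*$ and $F'$ is continuous at $x_*$, for all large $k$ and all $s\in S_k$ we have

$$\begin{aligned}
\mathit{pred}_k(s)-\mathit{ared}_k(s)&\le\|F(x_k+s)-F_k-J_ks\|\\
&\le\max_{0\le\lambda\le1}\|F'(x_k+\lambda s)-J_k\|\,\|s\|\le\frac{1-t}{C}\,\|s\|.
\end{aligned}$$

By (2.7), the last expression is at most $(1-t)\,\mathit{pred}_k(s)$. So every step in $S_k$, including the initial $s_k$, passes the acceptance test. Finally, $s_k^{\rm IN}\in S_k$, so for large $k$ we have $\|s_k^{\rm IN}\|\le\delta_{\min}\le\delta$, and $s_k^{\rm IN}$ is admissible. □

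It remains to prove the comparison, which concerns only a single iteration.

**LEMMA 2.2.** *Suppose that $\langle\hat d_k,d_k\rangle>0$ at iteration $k$ of Algorithm* INDL. *If $z$ is a nonnegative multiple of $\hat d_k$ satisfying* (2.3), *then $\mathit{pred}_k(s)\ge\mathit{pred}_k(z)$ for every $s\in S_k$.*

*Proof.* The triangle inequality gives $\mathit{pred}_k(v)\le\|J_k\|\,\|v\|$ for every $v$. With (2.3) and (1.2), this yields

$$\mathit{pred}_k(z)\le\|J_k\|\,\|z\|\le(1-\eta_{\max})\|F_k\|\le\mathit{pred}_k(s_k^{\rm IN})\le\|J_k\|\,\|s_k^{\rm IN}\|. \tag{2.8}$$

Here $J_k\ne0$ because $d_k\ne0$. Hence $\|z\|\le\min\{\delta_{\min},\|s_k^{\rm IN}\|\}\le\|s\|$ for each $s\in S_k$.

By (2.1) and $\langle\hat d_k,d_k\rangle>0$, the point $\hat s_k^{\rm CP}$ is a positive multiple of $\hat d_k$. It follows that each $s\in S_k$ lies on $[z,\hat s_k^{\rm CP}]$ or on $[\hat s_k^{\rm CP},s_k^{\rm IN}]$. At the endpoints of these segments, $\mathit{pred}_k$ is at least $\mathit{pred}_k(z)$: this holds at $\hat s_k^{\rm CP}$ by definition and at $s_k^{\rm IN}$ by (2.8). Concavity of $\mathit{pred}_k$ gives the result. □

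**A consequence for bounded Jacobians.** Inequality (2.6) also gives information about runs that need not have a limit point.

**COROLLARY 2.3.** *Under the hypotheses of Theorem* 2.1, *suppose that $\|J_k\|\le L$ for all $k$. Then*

$$\sum_{k=0}^\infty\|d_k\|^2\le\frac{2\|F_0\|^2}{t\epsilon\tau},\qquad\text{where}\quad\tau\equiv\min\left\{\frac{\delta_{\min}}{L\|F_0\|},\ \frac{\epsilon}{L^2},\ \frac{1-\eta_{\max}}{L^2}\right\}.$$

*In particular, $d_k\to0$.*

*Proof.* Inequality (2.4) was obtained without reference to a limit point, and it gives $\|d_k\|\le L\|F_k\|\le L\|F_0\|$. Thus (2.5) holds at every $x_k$ with this $\tau$. That is all the derivation of (2.6) requires, so (2.6) and (2.4) give

$$t\epsilon\tau\|d_k\|^2\le2\|F_0\|\left(\|F_k\|-\|F_{k+1}\|\right).$$

Summing over $k$ proves the claim. □

## 3. Concluding summary.

We have proved every conclusion of [6, Thm. 2.1] under its original hypotheses. The geometry of the dogleg curve enters only through Lemma 2.2. The only facts needed about the Cauchy point are that it lies in the direction $\hat d_k$ and is the best point on its line. The formulas and bounds for that point in [6, (2.4)–(2.8), (2.14)] are therefore unnecessary.

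The single inequality (2.6) replaces the two neighborhood analyses of [6]. It gives stationarity by passage to a limit. Near a nonsingular limit point it gives (2.7), from which convergence, acceptance, and admissibility follow without the divergent-series argument or the convergence theorem of [5].
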